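\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Separation-Free Super-Resolution Has a Short Proof:\\ a Unitary Test Matrix Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Yi, Dasgupta, Cai, Jacob and Cho proved that Hankel nuclear norm minimization recovers every sum of $R$ complex exponentials, however close their frequencies, when $R<w_{\min}/(2m)$. Here $m$ is the number of missing samples, and $w_{\min}$ is the length of the shortest missing anti-diagonal. Their proof rests on the null space condition for low-rank recovery, and through it on Mirsky's singular value inequality. We prove the theorem, with the same constant, by taking a trace against one unitary matrix. The proof is self-contained and uses no perturbation theory for eigenvalues or singular values.

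The argument also gives a weaker sufficient condition and a stability bound. A second short trace argument gives the average-case guarantees of the same authors.
\end{abstract}

\section{Introduction}
A basic task in super-resolution is to reconstruct a sum of a few complex exponentials when some of its time samples are missing. Total variation and atomic norm minimization do this when the frequencies are well separated \cite{CFG,TBSR}. Another method arranges the samples in a Hankel matrix and fills in the missing ones so as to minimize the nuclear norm \cite{CC}.

The main theorem of Xu, Yi, Dasgupta, Cai, Jacob and Cho \cite[Theorem 1]{Xu} says that the Hankel method needs no separation. It recovers every signal whose number of exponentials is below an explicit threshold, and that threshold depends only on the sampling pattern. (A journal version is \cite{Yi}. All numbering and comparisons here refer to \cite{Xu}.)

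The threshold is a ratio of two counts, so one may ask, ``Can it be read directly from the entries of the error matrix, without comparing singular values?'' We show that it can. A row permutation moves one anti-diagonal of the error onto the main diagonal, where the trace counts its entries. The nuclear norm of the true rank-$R$ matrix is its trace against a unitary matrix, which can be chosen to differ from the identity by rank at most $R$. Testing a competing solution against this unitary matrix proves the theorem.

\subsection{Comparisons with related works on null space conditions}
The proof in \cite{Xu} has three layers. The first is Mirsky's inequality \cite{Mirsky},
\[
\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_* .
\]
The shortest proof of it that we know uses a Hermitian dilation, the decomposition into positive and negative parts, and Weyl's monotonicity principle, which comes from the minimax theorem; see \cite[Lemma 2.10]{Vybiral}. The second layer is the null space condition of Oymak and Hassibi \cite[Lemma 6]{OH}, which followed work of Recht, Xu and Hassibi \cite{RXH}. It comes from deducing, for $X$ of rank at most $R$, that
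\begin{equation}\label{eq:OH}
\|X+Z\|_*\ge\|X\|_*+\|Z\|_*-2\sum_{i\le R}\sigma_i(Z).
\end{equation}
Recent work still obtains such bounds from Mirsky's inequality \cite[Lemma 19]{Zhang}. The third layer verifies the condition for Hankel errors, by a row-by-row Cauchy--Schwarz estimate of the largest singular value and a comparison with the Frobenius norm.

Our proof uses none of these layers. It needs only a weaker form of \eqref{eq:OH}, with $\re\Tr Z$ in place of $\|Z\|_*$ and $2R\|Z\|$ as the last term. This form follows from the equality of two Gram matrices, and the trace can be bounded by inspection.

The separate ingredients are classical. Testing a competitor against a subgradient of the nuclear norm is standard \cite{Watson,CR}. Chen and Chi \cite{CC} expand Hankel matrices in their anti-diagonals. That a unitary matrix of the form ``identity plus rank $R$'' carries one orthonormal $R$-frame to another is familiar from Householder reflections and their block forms \cite{Householder,SB}; we include a proof. The summation in Corollary~\ref{cor} is the one used for sparse vectors by Donoho and Huo \cite{DH}. Our contribution is the combination in Section~\ref{sec:worst}, which to our knowledge is new.

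\subsection{Organization of this paper}
Section~\ref{sec:problem} sets up the recovery problem. Section~\ref{sec:worst} gives the complete proof of the main theorem, followed by a refinement and the example showing tightness. Section~\ref{sec:average} treats random phases and is not needed for the main theorem. Section~\ref{sec:end} concludes.

\subsection{Notations}
Entries of vectors and matrices are indexed from $0$, and $e_l$ is the $l$-th standard basis vector. For a vector $z$, we write $\|z\|_1=\sum_l|z_l|$, and $z_\M$ is its restriction to an index set $\M$. For a matrix $A$, we write $A^*$ for the conjugate transpose, $\|A\|$ for the largest singular value, and $\|A\|_*$ for the sum of the singular values. Multiplication by a unitary matrix changes neither norm. For square matrices of the same size,
\begin{equation}\label{eq:trace}
|\Tr(AB)|\le\|A\|\,\|B\|_* ,
\end{equation}
because a singular value decomposition (SVD) $B=\sum_i\sigma_iu_iv_i^*$ gives $\Tr(AB)=\sum_i\sigma_i\,v_i^*Au_i$.

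\section{Problem statement}\label{sec:problem}
Let $1\le R\le N$. The signal $x\in\C^{2N-1}$ has entries
\begin{equation}\label{eq:signal}
x_j=\sum_{k=1}^Rc_k\zeta_k^{\,j},\qquad \zeta_k=e^{\imath2\pi f_k-\tau_k},\qquad j=0,\dots,2N-2,
\end{equation}
with $c_k\in\C$, $f_k\in[0,1)$ and $\tau_k\ge0$. For $y\in\C^{2N-1}$, let $H(y)=(y_{p+q})_{p,q=0}^{N-1}$ be its Hankel matrix. Each matrix $(\zeta_k^p\zeta_k^q)_{p,q}$ has rank one, so $H(x)$ has rank at most $R$.

Given the samples on a set $\M\subseteq\{0,\dots,2N-2\}$, Hankel matrix recovery solves
\begin{equation}\label{eq:min}
\min_y\|H(y)\|_*\qquad\text{subject to}\quad y_\M=x_\M .
\end{equation}
Let $m=2N-1-|\M|$ be the number of missing samples. We assume $m\ge1$, since otherwise $x$ is the only feasible point. The sample $y_j$ fills the anti-diagonal $p+q=j$ of $H(y)$. We write
\[
w_j=\min\{j+1,\;2N-1-j\},\qquad w_{\min}=\min_{j\notin\M}w_j
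\]
for the length of that anti-diagonal and the length of the shortest missing one. (Our $w_j$ is $w_{j+1}$ in \cite{Xu}; $w_{\min}$ is the same.)

\section{Worst-case performance guarantees from one unitary matrix}\label{sec:worst}
The main theorem holds for all coefficients, frequencies and damping factors, and for every sampling set.

\begin{theorem}[Xu et al.\ {\cite[Theorem 1]{Xu}}]\label{thm:main}
The signal \eqref{eq:signal} is the unique solution of \eqref{eq:min} whenever
\[
R<\frac{w_{\min}}{2(2N-1-|\M|)} .
\]
\end{theorem}

\begin{proof}
We show that for every $z\in\C^{2N-1}$ and every index $j$,
\begin{equation}\label{eq:key}
\|H(x+z)\|_*\ \ge\ \|H(x)\|_*+w_j|z_j|-2R\|z\|_1 .
\end{equation}
This suffices. If $z\ne0$ vanishes on $\M$, choose $j$ with $|z_j|$ largest. Then $w_j\ge w_{\min}$ and $\|z\|_1\le m|z_j|$, so the nuclear norm increases by at least $(w_{\min}-2Rm)|z_j|>0$.

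\medskip\noindent
\emph{Step 1: move an anti-diagonal onto the diagonal.}
The entries of an anti-diagonal lie in distinct rows and distinct columns. Hence a permutation of the rows of $H(z)$ puts all $w_j$ copies of $z_j$ on the main diagonal. Next multiply each row by a scalar of modulus one to make its diagonal entry nonnegative. Let $P$ be the unitary matrix performing these two operations, and put $Z=PH(z)$ and $X=PH(x)$. Since $Z=\sum_lz_lPH(e_l)$ and $\|H(e_l)\|=1$, we have
\begin{equation}\label{eq:Z}
\Tr Z\ge w_j|z_j|,\qquad \|Z\|\le\|z\|_1 .
\end{equation}

\noindent
\emph{Step 2: choose the test matrix.}
Take an SVD $X=U\Sigma V^*$ in which $U$ and $V$ have $R$ orthonormal columns, allowing zero singular values. Let the columns of $K$ be a basis of $\ker(U^*-V^*)$, a space of dimension at least $N-R$. Since $U^*U=V^*V$ and $U^*K=V^*K$, the matrices $[U\ K]$ and $[V\ K]$ have the same Gram matrix. Thus $[U\ K]\xi\mapsto[V\ K]\xi$ is a well-defined isometry between their column spaces. Extend it to a unitary matrix $W$, so that
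\[
WU=V,\qquad WK=K .
\]
The first identity gives $\Tr(WX)=\Tr\Sigma=\|X\|_*$. By the second, $W-I$ has rank at most $R$. As $\|W-I\|\le2$, it follows that $\|W-I\|_*\le2R$.

\medskip\noindent
\emph{Step 3: take the trace.}
Applying \eqref{eq:trace} twice,
\begin{align*}
\|X+Z\|_*\ \ge\ \re\Tr\big(W(X+Z)\big)
&=\|X\|_*+\Tr Z+\re\Tr\big(Z(W-I)\big)\\
&\ge\|X\|_*+\Tr Z-2R\|Z\| .
\end{align*}
Since $P$ is unitary, this and \eqref{eq:Z} give \eqref{eq:key}.
\end{proof}

\subsection{A weaker sufficient condition and stability}
Theorem~\ref{thm:main} uses \eqref{eq:key} at one index. Using it at all the missing indices lets each anti-diagonal count according to its own length.

\begin{corollary}\label{cor}
Suppose that $\theta=2R\sum_{j\notin\M}1/w_j<1$. Then every $y$ with $\|H(y)\|_*\le\|H(x)\|_*$ satisfies
\[
\|y-x\|_1\le\frac{\|y_\M-x_\M\|_1}{1-\theta}.
\]
In particular, $x$ is the unique solution of \eqref{eq:min}.
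\end{corollary}

\begin{proof}
For $z=y-x$, inequality \eqref{eq:key} gives $|z_j|\le2R\|z\|_1/w_j$. Summing over $j\notin\M$ gives $\|z\|_1-\|z_\M\|_1\le\theta\|z\|_1$.
\end{proof}

The corollary contains Theorem~\ref{thm:main}, because $\theta\le2Rm/w_{\min}$.

\subsection{Tightness of the constant in Theorem~\ref{thm:main}}\label{sec:tight}
Suppose that all $\tau_k=0$ and that only $x_{N-1}$ is missing. Theorem~\ref{thm:main} then applies when $R<N/2$. Let $Y$ be $H(x)$ with its columns in reverse order, so that $Y_{pq}=x_{N-1+p-q}$. Then
\begin{equation}\label{eq:Y}
Y=\sum_{k=1}^R\gamma_k\phi_k\phi_k^*,\qquad
\phi_k=\frac1{\sqrt N}\big(e^{\imath2\pi f_kp}\big)_{p=0}^{N-1},\qquad
\gamma_k=Nc_ke^{\imath2\pi f_k(N-1)} .
\end{equation}
Adding $a\in\C$ to the missing sample changes the objective from $\|Y\|_*$ to $\|Y+aI\|_*$.

The example of \cite[Section 4.2]{Xu} now takes the following form. For $N/2\le R\le N$, choose $f_k=(k-1)/N$ and $\gamma_k=1$. Then $Y$ is an orthogonal projector of rank $R$, and $\|Y-I\|_*=N-R\le R=\|Y\|_*$. Unique recovery fails, so the constant $2$ in Theorem~\ref{thm:main} cannot be lowered.

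\section{Average-case performance guarantees}\label{sec:average}
For the sampling set of Section~\ref{sec:tight}, random phases allow $R$ to be close to $N$. Theorems 2 and 3 of \cite{Xu} treat orthogonal atoms, and orthogonal atoms together with one arbitrarily close atom. Their proofs use the subdifferential of the complex nuclear norm, the matrix Bernstein inequality, and a perturbation theorem for polar factors \cite{LS}. We keep their idea of reducing to a sum of random phases, and obtain both cases from \eqref{eq:trace} and a second moment.

\begin{theorem}\label{thm:average}
Let all $\tau_k=0$, let $\M=\{0,\dots,2N-2\}\setminus\{N-1\}$, and write $R=r+s$ with $r\ge1$ and $s\ge0$. Fix the frequencies and the moduli $|c_k|>0$. Assume that $\phi_1,\dots,\phi_r$ are orthogonal, and that the phases of $c_1,\dots,c_r$ are independent and uniform on $[0,2\pi)$. The other $s$ frequencies and phases are arbitrary. Put
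\[
\rho=\frac{\sum_{k>r}|c_k|}{\min_{k\le r}|c_k|},\qquad t=N-R-s-2\sqrt{\rho N}.
\]
If $t>0$, then $x$ is the unique solution of \eqref{eq:min} with probability at least $1-N/t^2$.
\end{theorem}

\begin{proof}
Let $S$ be an $R$-dimensional subspace containing all the $\phi_k$. The matrix $Y$ in \eqref{eq:Y} maps $S$ into $S$ and vanishes on $S^\perp$. An SVD of its restriction to $S$ gives a matrix $W$, unitary on $S$ and zero on $S^\perp$, with $\Tr(WY)=\|Y\|_*$. For $a\ne0$, apply \eqref{eq:trace} with the unitary matrix equal to $W$ on $S$ and to $(\bar a/|a|)I$ on $S^\perp$. This gives
\[
\|Y+aI\|_*\ge\|Y\|_*+|a|\,\big(N-R-|\Tr W|\big).
\]
So recovery is unique whenever $|\Tr W|<N-R$.

Put $d_k=\phi_k^*W\phi_k$ and $\varepsilon_k=\gamma_k/|\gamma_k|$, and note that $|d_k|\le1$. By orthogonality and the triangle inequality,
\[
\sum_{k\le r}|\gamma_k|-\sum_{k>r}|\gamma_k|
\ \le\ \|Y\|_*=\sum_k\gamma_kd_k
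\ \le\ \sum_{k\le r}|\gamma_k|\re(\varepsilon_kd_k)+\sum_{k>r}|\gamma_k| .
\]
The numbers $1-\re(\varepsilon_kd_k)$ are nonnegative, so their sum over $k\le r$ is at most $2\rho$. Therefore
\[
\sum_{k\le r}|d_k-\bar\varepsilon_k|^2\le2\sum_{k\le r}\big(1-\re(\varepsilon_kd_k)\big)\le4\rho .
\]
Compute $\Tr W$ in an orthonormal basis of $S$ that extends $\phi_1,\dots,\phi_r$. By the Cauchy--Schwarz inequality,
\[
|\Tr W|\le\Big|\sum_{k\le r}d_k\Big|+s\le\Big|\sum_{k\le r}\varepsilon_k\Big|+2\sqrt{\rho N}+s .
\]
Thus recovery is unique whenever $|\sum_{k\le r}\varepsilon_k|<t$. The variables $\varepsilon_1,\dots,\varepsilon_r$ are independent and uniform on the unit circle, so $\mathbb E|\sum_{k\le r}\varepsilon_k|^2=r\le N$. Markov's inequality completes the proof.
\end{proof}

\noindent\textbf{Remarks:}
1. For $s=0$ and $R=N-c\sqrt{N\log N}$, with $c>0$ fixed, the failure probability is at most $1/(c^2\log N)$, which tends to $0$. This is \cite[Theorem 2]{Xu}. A sharper tail bound for $\sum\varepsilon_k$, such as the one used there, improves the rate.

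\smallskip\noindent
2. The setting of \cite[Theorem 3]{Xu} is $s=1$, and the parameter $d_{rel}$ there equals $1+\rho$. With $L=N-4\sqrt N\,d_{rel}$ and $\ell=c\log N$, the printed value of $R$ is $L+\ell+\sqrt{3\ell L+\ell^2}$. The square root needs a minus sign. Indeed, the proof there requires $R<L$, and for fixed $d_{rel}$ and large $N$ the printed value asks for more than $N$ orthogonal atoms in $\C^N$. With the minus sign, the bound $1+2\sqrt{\rho N}\le2\sqrt N\,d_{rel}=(N-L)/2$ gives
\[
t\ \ge\ \frac{N-L}2+\sqrt{3\ell L+\ell^2}-\ell\ \ge\ \min\Big\{\frac N4,\ \sqrt{\frac{3\ell N}2}\Big\}-\ell ,
\]
where the last step separates the cases $L<N/2$ and $L\ge N/2$. Hence $N/t^2\to0$, and Theorem~\ref{thm:average} yields the corrected statement.

\section{Conclusions and future works}\label{sec:end}
The separation-free guarantee of \cite{Xu} follows from a row permutation, an equality of Gram matrices, and the trace inequality \eqref{eq:trace}. Each factor in the threshold has a direct source: $w_{\min}$ counts diagonal entries, $m$ counts missing anti-diagonals, and $2R$ bounds $\|W-I\|_*$. The constant is tight when only the central sample is missing. We have not determined the exact threshold for other sampling sets, and it would be useful to know how close Corollary~\ref{cor} comes to it.

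\end{document}
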